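# Distributed Scheduling at Full Load with Two-Cell Crosspoint Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ports of a crosspoint-buffered switch can pass information to one another through the occupancy of the buffers. We ask whether such signalling must cost throughput, and show that it need not when each buffer holds two cells. We give a deterministic scheduler for an $N\times N$ switch, called TACIT, which uses a common clock and an initial stock of filler cells, but no messages and no speedup. If each port receives at most $\tau+\sigma$ cells in every $\tau$ consecutive slots, with $\sigma$ known, the backlog of every port stays below $43N\sigma+O(N^{13}\log N)$ forever. This covers adversarial traffic of load exactly one. A variant needs no knowledge of the traffic, and bounds each input's backlog by $91N^2\sigma+O(N^{13}\log N)$, where $\sigma$ is the burstiness seen so far. We also show that a deterministic scheduler with finite buffers and bounded backlog at full load must leave some cell undelivered, even if it is centralized. If it is message-free and has one-cell buffers, it must leave a cell inside the fabric forever.

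## I. Introduction

A high-speed switch should carry any traffic that does not overload a port, and should do so without a central arbiter. With an arbiter, the first goal can be met by maximum weight matching [2], or by matchings that favor the most heavily loaded ports [3], [4].

Crosspoint buffers were introduced to let the ports decide separately. With a speedup of 2, simple rules give strong guarantees [5], [6]. Without speedup, the distributed rule of [7] approaches full throughput as the buffers grow. The frame-based algorithm of [8] reaches it with two-cell buffers, using a frame length computed from the global backlog.

Ye, Shen and Panwar [1] observed that the buffers are also a communication medium: a port learns about its neighbors from what they write and read. Their algorithm DISQUO uses this to stabilize admissible Bernoulli traffic with one-cell buffers. Its proof assumes that the ports know the largest queue length and a margin by which the load is below capacity. Related decentralized algorithms for wireless networks [9] and bipartite queueing systems [10] also need a load strictly below capacity.

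This leaves a basic question about the medium: *does signalling through the buffers have to cost throughput?* Below capacity the cost is hidden, because spare slots can pay for coordination. At full load there are no spare slots, and every slot that a saturated port loses adds a cell to its backlog for good.

The closest full-load result we know is that of Chlebus, Kowalski and Rokicki [11] for a single multiple access channel. They keep the queues bounded at injection rate one by attaching control bits to packets, and prove that this is impossible without control bits. Their channel is heard by every station, whereas a switch port sees only its own row or column.

In this paper, we show that with two cells per crosspoint, signalling costs no throughput. For leaky-bucket traffic of rate one and known burstiness $\sigma$, TACIT bounds every port's backlog by $43N\sigma+O(N^{13}\log N)$ (Theorem 1). The first term has the same order as the bound for a simple centralized threshold rule. At the price of another factor $N$, the input backlogs can be bounded without knowing $\sigma$, on every arrival sequence (Theorem 2). To our knowledge, these are the first backlog bounds for a distributed switch scheduler without speedup in which the crosspoint size is a constant and the bound does not depend on the distance to capacity.

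The algorithm has two parts. The first sends a bit by exchanging one schedule for another during a single slot at each port, in a chain reaction that two-cell buffers can absorb. The exchange may still drain a queue that receives no traffic, or idle a saturated port. The second part therefore arranges the ports in a hierarchy, in which a scarce resource is used only polynomially often before it is replenished. The hierarchy is driven by a move-to-back list. This device is known from the latest appearance records of Gurevich and Harrington [12], and a similar list is used in [11].

The paper is organized as follows. Section II contains the combinatorial preliminaries. Section III describes TACIT, and Section IV proves the backlog bounds. Section V gives two impossibility results, and Section VI concludes.

## II. Preliminaries

### A. Links and Schedules

An $N\times N$ switch, $N\ge2$, has $2N$ *ports*. A *link* is either a crosspoint $(i,j)$, which covers input $i$ and output $j$, or the *idle link* of a port, which covers that port only. There are $m=N^2+2N\le 2N^2$ links. A *schedule* of a set of ports is a set of links that covers each of those ports exactly once and covers no other port.

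**Lemma 1.** *Suppose the links have nonnegative weights that sum to $H>0$ at every port. Any set of links of total weight less than $H$ is avoided by some schedule of the whole switch.*

*Proof.* A nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices [14]. Apply this to the crosspoint weights divided by $H$, and complete each partial permutation with idle links. We obtain a random schedule that contains each link with probability equal to its weight divided by $H$. The expected number of its links in the given set is less than one. ∎

### B. Blocks

The following notion adapts the elementary components of matching theory [13].

**Definition 1.** Let $C$ be a nonempty set of links and $V(C)$ the set of ports it covers. A *schedule of $C$* is a schedule of $V(C)$ contained in $C$. We call $C$ a *block* if its crosspoints connect $V(C)$ and each of its links lies in some schedule of $C$.

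The set of all links is a block, called the *root*. If a block $C$ has at least two links, then every $p\in C$ is avoided by some schedule of $C$. Otherwise no other link of $C$ could share a port with $p$, and connectivity would give $C=\{p\}$. The union of the schedules of $C$ that avoid $p$ splits into connected components. These are blocks, and their port sets partition $V(C)$.

**Definition 2.** Give the links distinct *labels* $1,\dots,m$. The *tree* of the labelling is built from the root downwards. A block with one link is a leaf. In any other block $C$, the *pivot* is the link $p$ with the smallest label, and the children of $C$ are the components just described. The *home* of a link is the lowest block of the tree that contains it.

The tree has depth less than $m$ and can be computed in polynomial time by bipartite matching. The leaves below a block form a schedule of that block. In particular, all the leaves form a schedule of the switch.

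**Property 1.** (a) A schedule of $C$ that avoids the pivot restricts to a schedule of each child.

(b) Permuting the labels within a block $D$ of the tree affects only the pivot of $D$ and the subtree below $D$.

For (b), note that the pivot of a proper ancestor of $D$ lies outside $D$, and its label remains the smallest in that ancestor.

## III. TACIT: A Distributed Algorithm for Full Load

### A. Crosspoint Buffered Switch

We use the architecture of [1]. Input $i$ keeps a virtual output queue $VOQ_{ij}$ for each output $j$, and crosspoint $(i,j)$ has a buffer $CB_{ij}$ of $K$ cells. A slot has three phases.

1. Cells arrive at the VOQs.
2. Each input sees the occupancies of its row, and may write one cell into a buffer that is not full.
3. Each output sees the occupancies of its column, and may read one cell.

An input may also create *filler* cells. They take buffer space and port time like real cells, carry no information, and are discarded after being read. The *backlog* of a port is the number of cells in the switch that have it as their input or output.

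**Definition 3.** A scheduler is *message-free* if each port acts only on $N$, its own identity, the slot number, fixed design parameters, and what it has observed. An input observes its own arrivals and row occupancies. An output observes its column occupancies.

**Definition 4.** Let $A_v(I)$ be the number of cells that arrive for port $v$ during an interval $I$ of slots. The *burstiness up to time $t$* is
$$\sigma(t)=\max_v\ \max_{I\subseteq[1,t]}\big(A_v(I)-|I|\big),$$
where $I$ may be empty. Traffic is *$\sigma$-admissible* if $\sigma(t)\le\sigma$ for all $t$.

Every scheduler, even a clairvoyant one, has had a backlog of at least $\sigma(t)$ at some port by time $t$.

A central controller handles $\sigma$-admissible traffic as follows. Let $H=2N\sigma+1$. After each slot's arrivals, weight each crosspoint by its queue length, and each idle link by $H$ minus the total queued for its port. By Lemma 1, some schedule avoids all empty queues and all idle links of weight at most $\sigma$. Serve it. A port then idles only with a total of at most $H-\sigma-1$, and it gains at most $\sigma+1$ before it next idles. So no total exceeds $H$.

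TACIT imitates this rule. We take $K=2$ until Section V.

### B. Signalling Through the Buffers

A port *uses* a crosspoint by writing or reading it, and uses its idle link by doing nothing. In the resting state, every buffer holds one cell between slots. Repeatedly using a schedule $M$ preserves this state. In this subsection, we assume that a VOQ has a cell whenever one is needed.

**Pulses.** Let $M$ and $S$ be schedules of the same ports, and let some of these ports be *starters*. A pulse lasts $2N$ slots. Each port uses its $M$-link throughout, with one exception: a port whose two links differ may *fire* once, using its $S$-link for one slot. A starter whose links differ fires in the first slot. Any other such port fires as soon as it sees, on either of its two links, an occupancy different from the one it would see if nobody had fired.

**Lemma 2.** *A pulse that begins in the resting state never writes to a full buffer or reads an empty one, and it ends in the resting state. A port whose two links differ fires if and only if its connected component in $M\triangle S$ contains a starter.*

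*Proof.* See Appendix A. ∎

**Polls.** Let $C$ be a block with at least two links, known to all its ports. Suppose they are using a schedule $M$ of $C$, of which each knows only its own link. By a rule common to all ports, choose a spanning tree of crosspoints in $C$. For each of these crosspoints, choose one schedule of $C$ that contains it and one that avoids it. With repetitions, this gives a list $S_1,\dots,S_{4N}$.

A *poll* consists of $2N$ sweeps, each running pulses with $S_1,\dots,S_{4N}$ in turn. It lasts $16N^3$ slots. Each port enters with a bit. A port is *informed* if its bit is 1 or it has fired earlier in the poll. The informed ports are the starters of each pulse.

**Lemma 3.** *If all bits are 0, every port uses its $M$-link throughout the poll. Otherwise, every port of $C$ ends up informed. Only links of $C$ are used.*

*Proof.* The first and last claims are immediate from Lemma 2. Suppose some ports, but not all, are informed when a sweep begins. Some crosspoint $e$ of the spanning tree joins an informed port to an uninformed one. For some $k$ we have $e\in M\triangle S_k$, and in that pulse both ends of $e$ fire. So each such sweep informs a new port. ∎

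A poll thus computes an OR, and lets any one port announce a bit to its block. Blocks with disjoint ports can poll at the same time.

### C. The TACIT Scheduling Algorithm

Set
$$b=\lceil\log_2m\rceil+1+\lceil\log_2(21N^2+1)\rceil,\qquad T=16N^3m(b+1),\qquad \delta_0=200N^6T.$$
Then $T=O(N^5\log N)$. The algorithm has one integer parameter $\delta\ge\delta_0$, from which we define
$$\Delta=N\delta,\qquad H=21N\Delta .$$

Time is divided into rounds of $T$ slots. At the start of round $n$, the *weight* $w_e(n)$ of a crosspoint $e$ is its VOQ length, including fillers. The weight of an idle link is $H$ minus the weights of the crosspoints at its port. So the weights at every port sum to $H$.

A crosspoint is *owned* by its input, and an idle link by its port. An input knows the weights of its links exactly. Output $j$ keeps a record $r_{ij}$ for each crosspoint in its column, and estimates the weight of its idle link as $H-\sum_i r_{ij}$. An input keeps a reference value $a_e$ for each link it owns. Put $\delta_e=\delta$ for a crosspoint and $\delta_e=\Delta$ for an idle link.

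Each port stores the labels of the links it owns, and the blocks of the current tree that cover it, with their pivots. Initially all records are zero, and the labelling is a fixed one in which a crosspoint has label 1. Let $M_n$ be the set of leaves in round $n$. Every port uses its link in $M_n$ whenever it is not firing.

---

**Round $n$ of TACIT**

1. **Assessment.** Each owner classifies its links, using the values at the start of the round.
   - A crosspoint is *good* if its weight is at least $\delta$.
   - An idle link is *good* if its weight (at an input) or estimated weight (at an output) is at least $7\Delta$.
   - All other links are *bad*.
   - For $n\ge2$, a link $e\notin M_n$ owned by an input has *grown* if $w_e(n)\ge a_e+\delta_e$.

2. **Pause.** The ports wait for the duration of one poll. This time is used only in Section IV-D.

3. **Calls.** For $d=0,\dots,m-2$, each non-leaf block of depth $d$ runs a poll. A port enters 1 if it owns the block's pivot and the pivot is good, or if it owns a grown link whose home is the block. The block is *called* if the result is 1. A called block with no called proper ancestor is a *meeting block*.

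4. **Meetings.** Each meeting block runs $mb$ polls. For each of its links $e$ in a fixed order, the owner announces the label and whether $e$ is good. For a crosspoint, it also announces $\min\{\lfloor w_e(n)/\delta\rfloor,21N^2\}$.

5. **Update.** At the end of the round, each meeting block $D$ does the following.
   - For each crosspoint of $D$, the output sets its record to $\delta$ times the announced value.
   - For each link $e$ of $D$ owned by an input, the input sets $a_e=w_e(n)$.
   - The labels held by $D$ are redistributed. The bad links receive the smallest ones and the good links the rest, each class keeping its order.
   - The ports of $D$ recompute the subtree at $D$.

---

After Step 3, each port knows which meeting block, if any, covers it. By Property 1(b), only the ports of $D$ need to learn of the update of $D$. Hence the algorithm is message-free. Every round ends in the resting state, so the change to $M_{n+1}$ takes no time.

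**Start-up.** Each input creates $\delta+1$ fillers in each VOQ. During the first $N$ slots it writes one filler into each of its buffers, while the outputs idle. Round 1 then begins.

### D. Example

Let $N=2$. Give labels 1 and 2 to the idle links of the two inputs, and label 3 to $(1,2)$. After the first two pivots are removed, both inputs must be busy, so the third block consists of the four crosspoints. Its pivot is $(1,2)$, and its children are the leaves $(1,1)$ and $(2,2)$.

While all three pivots are bad and no link has grown, the switch serves the diagonal and sends no signals. When $VOQ_{12}$ reaches $\delta$ cells, input 1 calls the third block. A pulse with $S=\{(1,2),(2,1)\}$ runs as follows.

| Slot | Written | Read | $CB_{11},CB_{12},CB_{21},CB_{22}$ afterwards |
|---|---|---|---|
| 1 | $(1,2),(2,2)$ | $(2,1),(1,2)$ | $1,1,0,2$ |
| 2 | $(1,1),(2,1)$ | $(1,1),(2,2)$ | $1,1,1,1$ |

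All four ports have received the signal, and none has lost a slot.

### E. Discussion

A poll in a block may use any link of that block, including bad ones. Polling the root regularly would therefore idle saturated ports. TACIT calls a block for only two reasons. If its pivot is good, every bad link in the block is compensated with a smaller label, which can happen only $m-1$ times while the link stays bad. If a link has grown, the call is paid for by that growth, which is limited because the link is not being served. Calls of the second kind keep the outputs' estimates accurate.

## IV. System Stability

In Sections IV-A to IV-C, the traffic is $\sigma$-admissible with $\sigma\le\Delta/2$. We also assume a *proper start*: round 1 begins in the resting state, with every crosspoint of weight at least $\delta$ and every idle link of weight at least $7\Delta$.

A link is *active* in a round if it belongs to a meeting block. The following facts come directly from the algorithm.

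- **(F1)** A link outside $M_n$ is used in round $n$ only if it is active.
- **(F2)** A link enters or leaves the schedule between rounds $n$ and $n+1$ only if it is active in round $n$.
- **(F3)** If some link at a port is active in round $n$, so is that port's link in $M_n$.
- **(F4)** A grown link is active. In round 1, all links are good and active.

We will prove by induction the statement
$$P(n):\qquad w_e(k)\ge T\quad\text{for all links } e \text{ and all rounds } k\le n.$$

Under $P(n)$, no VOQ runs out in rounds $1,\dots,n$, and the weights in those rounds lie in $[0,H]$. Let $u_e(k)$ be the number of times $e$ is used in round $k$. For a crosspoint, the numbers of writes and reads are equal, since the round begins and ends in the resting state. Put $\sigma_e=0$ for a crosspoint and $\sigma_e=\sigma$ for an idle link. Then, for $s\le s'\le n+1$,
$$w_e(s')\ \ge\ w_e(s)-\sum_{k=s}^{s'-1}u_e(k)-\sigma_e. \tag{1}$$
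For a crosspoint this is clear. For an idle link, the port receives at most $(s'-s)T+\sigma$ cells in these rounds, and moves one in every slot in which it does not idle.

### A. Quality of the Schedule

**Lemma 4.** *Assume $P(n)$. In each round $2,\dots,n$, every output's estimate is within $6\Delta$ of the weight of its idle link.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *Assume $P(n)$, and let $k\le n$.*

*(a) If $e$ is good in round $k$, then $w_e(k)-\sigma_e\ge\delta$.*

*(b) Every link of $M_{k+1}$ is good in round $k$.*

*Proof.* A good idle link has weight at least $\Delta$, by Lemma 4 or, in round 1, by the proper start. Since $\Delta-\sigma\ge\Delta/2\ge\delta$, part (a) follows.

A bad link has weight less than $\delta$ if it is a crosspoint, less than $7\Delta$ if it is the idle link of an input, and less than $13\Delta$ if it is the idle link of an output. The bad links therefore have total weight less than $N^2\delta+20N\Delta=H$. By Lemma 1, the root has a schedule of good links.

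We show by induction down the updated tree that every block has such a schedule. Let $C$ be a non-leaf block that has one. If the pivot of $C$ is bad, the children inherit one by Property 1(a).

Suppose the pivot is good. Then $C$ is a meeting block or lies below one. Otherwise, by Property 1(b), it had the same pivot before the update and would have been called. Within a meeting block, all good links now have larger labels than all bad links. So every link of $C$ is good, and its children again have schedules of good links.

Applied to the leaves, this gives (b). ∎

### B. Cost of Signalling

A link that stays bad is thus used only for signalling, apart from the first round. The next lemma bounds this use independently of how long the link stays bad, and independently of $\delta$.

**Lemma 6.** *Assume $P(n)$. If a link $x$ is good in round $n_0\le n$ and bad in rounds $n_0+1,\dots,n$, then*
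$$\sum_{k=n_0}^{n}u_x(k)\le171N^6T .$$

*Proof.* See Appendix C. ∎

### C. Bounded Backlog

**Proposition 1.** *With a proper start and $\sigma\le\Delta/2$, the statement $P(n)$ holds for all $n$.*

*Proof.* The proper start gives $P(1)$. Assume $P(n)$ and fix a link $x$. By (F4), there is a last round $n_0\le n$ in which $x$ is good. By (1), Lemma 5(a) and Lemma 6,
$$w_x(n+1)\ \ge\ \delta-171N^6T\ \ge\ T. \qquad\blacksquare$$

**Theorem 1.** *Let $K=2$ and $\delta=\delta_0+\lceil2\sigma/N\rceil$. For every $\sigma$-admissible arrival sequence, TACIT keeps the backlog of every port at most*
$$43N\sigma+21N^2(\delta_0+1)+N\ =\ 43N\sigma+O(N^{13}\log N)$$
*at all times. It creates no fillers after start-up.*

*Proof.* We have $\sigma\le\Delta/2$. At the end of start-up, every VOQ holds at least $\delta$ cells. The VOQs of each port hold at most $N\delta+N+\sigma\le2\Delta$ cells. So the start is proper, and the bound holds during start-up.

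By Proposition 1, no VOQ runs out. At the start of each round, a port has at most $H-T$ cells in VOQs and $N$ cells in buffers. At most $T+\sigma$ more arrive during the round. Its backlog is therefore at most $H+N+\sigma$, and $H\le42N\sigma+21N^2(\delta_0+1)$. ∎

### D. Unknown Traffic

*Adaptive TACIT* runs in epochs $k=0,1,\dots$ with parameters $\delta_k=(2N)^k\delta_0$. Write $\Delta_k$ and $H_k$ for the corresponding values of $\Delta$ and $H$.

The pause in each round is replaced by a poll of the root, in which an input enters 1 if its idle link has negative weight. We say that the round *passes* if the result is 0. Otherwise the round is abandoned, and the next epoch begins at once. Each input then adds $\delta_{k+1}$ fillers to each VOQ, and the labels and records are reset.

If a write is ever due from an empty VOQ, the input creates a filler and writes it. With this rule, the algorithm is defined and Lemmas 2 and 3 apply on every arrival sequence.

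**Theorem 2.** *Let $K=2$. For every arrival sequence and every $t$, Adaptive TACIT keeps the backlog of each input at time $t$ at most*
$$91N^2\sigma(t)+O(N^{13}\log N).$$

*Proof.* Fix $t$ and put $\sigma=\sigma(t)$. Deleting the arrivals after $t$ changes nothing up to time $t$, so we may assume that the traffic is $\sigma$-admissible.

Consider any moment of epoch $k$. Go back to the start of the latest round that passes, or to time zero if there is none. At that point each input had at most $H_k$ cells in its VOQs, and so each output had at most $NH_k$. At most $(k+2)T$ slots have elapsed since then, bringing at most $\Delta_k+\sigma$ cells to each port. The fillers added at start-up and at epoch changes contribute at most $2\Delta_k$ per port. Hence the VOQ totals during epoch $k$ are at most
$$H_k+3\Delta_k+\sigma\ \text{ per input},\qquad NH_k+3\Delta_k+\sigma\ \text{ per output}. \tag{2}$$

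Suppose an epoch $k\ge1$ begins and $\Delta_k\ge2\sigma$. Apply (2) to epoch $k-1$, using $NH_{k-1}=H_k/2$. After the new fillers are added, every port total is at most $H_k/2+3\Delta_k$. So every idle link has weight at least $7\Delta_k$, and the start is proper. Epoch 0 also starts properly if $\Delta_0\ge2\sigma$. In either case, Proposition 1 shows that every round passes, and the epoch never ends.

Thus an epoch $k\ge1$ is reached only if $\Delta_{k-1}<2\sigma$. In that case $\Delta_k<4N\sigma$ and $H_k<84N^2\sigma$. An input has at most $2N$ further cells in buffers, so (2) bounds its backlog by $91N^2\sigma+2N$. In epoch 0, the bound is $\sigma+O(N^{13}\log N)$. ∎

If the arrival rate at each port converges to a limit of at most one, then $\sigma(t)=o(t)$. The total backlog is then $o(t)$, so Adaptive TACIT has 100% throughput in the sense of rate stability, including on the boundary of the capacity region. We do not claim the bounded mean queue length that [1] considers for Bernoulli traffic.

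## V. Limits at Full Load

TACIT may hold a cell indefinitely, and it uses two cells per crosspoint. We now show that the first feature is unavoidable, and that one-cell buffers cannot suffice unless cells are left in them forever.

Let $\mathcal A_\sigma$ be the following class of arrival sequences. In every slot, each input $i$ receives one cell. It is addressed to output $i$, except that input 1 may address it to output 2, and input 2 may address it to output 1. Call these exceptions *crossings*. Let $z(t)$ be the number of crossings at input 1 minus the number at input 2, up to time $t$. We require $0\le z(t)\le\sigma$ for all $t$. Outputs 1 and 2 receive $t-z(t)$ and $t+z(t)$ cells, so the traffic is $\sigma$-admissible.

All schedulers in this section are deterministic and online, and they may use fillers. The first lemma follows the style of the adversary arguments in [11].

**Lemma 7.** *Suppose a scheduler has bounded backlog on each sequence in $\mathcal A_\sigma$. Then there is a finite prefix $h$ such that, on every sequence in $\mathcal A_\sigma$ extending $h$, every port moves a real cell in every slot after $h$.*

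*Proof.* Otherwise every prefix can be extended to include a further slot in which some port moves no real cell. Iterating gives a sequence in $\mathcal A_\sigma$ on which one port loses infinitely many slots. That port receives at least $t-\sigma$ cells by time $t$, so its backlog is unbounded. ∎

**Theorem 3.** *Let $K$ be finite. If a scheduler, centralized or not, has bounded backlog on each sequence in $\mathcal A_{K+1}$, then on some such sequence it never delivers some real cell.*

*Proof.* Take $h$ from Lemma 7. After $h$, the VOQs of input 1 hold a constant number $q$ of real cells between slots. The switch holds $c-z(t)$ real cells for output 1, for a constant $c$. Neither constant depends on the extension of $h$.

For $\zeta\in\{0,K+1\}$, extend $h$ so that $z$ reaches $\zeta$, and make no further crossings. If all cells are delivered, the crossing cells eventually leave. The real cells for output 1 are then exactly the $q$ cells of $VOQ_{11}$ and those in $CB_{11}$. So $0\le c-\zeta-q\le K$ for both values of $\zeta$, which is impossible. ∎

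**Theorem 4.** *Let $K=1$. If a message-free scheduler has bounded backlog on each sequence in $\mathcal A_1$, then on some such sequence a real cell stays in a crosspoint buffer forever.*

*Proof.* Suppose not, and take $h$ from Lemma 7. After $h$, each slot has $N$ real writes and $N$ real reads. So the number $\beta$ of real cells in buffers between slots is constant, and is the same for all extensions.

Let $\alpha_0$ be the extension with no further crossings. On $\alpha_0$, every input eventually writes to its diagonal buffer in every slot. Since $K=1$, that buffer is then empty between slots. The finitely many cells written off the diagonal are eventually read. Hence $\beta=0$.

It follows that, on every extension, each cell written after $h$ is read in the same slot. The writes in each slot therefore form a permutation. Moreover, an input always sees the same row occupancies, so its choices depend only on its own arrivals.

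Let $\alpha$ be an extension with infinitely many crossings, alternating between inputs 1 and 2. Let $\alpha_k$ keep only the first $k$ crossings after $h$. The sequences $\alpha_k$ and $\alpha_{k+1}$ differ at one input only. The other $N-1$ inputs make the same choices on both, and these determine the permutation. So the choices on every $\alpha_k$ equal those on $\alpha_0$.

Since the scheduler is online, the same holds on $\alpha$. Thus only finitely many cells of $VOQ_{12}$ are ever written on $\alpha$, while infinitely many arrive. This is a contradiction. ∎

The centralized rule of Section III-A reads each cell in the slot in which it is written. The obstacle in Theorem 4 therefore comes from the absence of messages.

## VI. Conclusion

With two-cell crosspoint buffers, a common clock and a stock of fillers, the ports of a switch can coordinate through buffer occupancy alone and keep the backlog bounded under adversarial traffic of load one. The price of coordination is a fixed number of stored cells, and no fraction of the capacity is lost. The additive term $O(N^{13}\log N)$ is far too large for practice, and we have not tried to optimize it. We also leave open whether one-cell buffers suffice for general $N$ if cells may remain in them forever, as they may under TACIT. Theorem 4 shows that any deterministic message-free solution would have to use that freedom.

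## References

[1] S. Ye, Y. Shen, and S. S. Panwar, "Distributed scheduling algorithms for crosspoint-buffered switches," arXiv:1406.4235, 2014.

[2] N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand, "Achieving 100% throughput in an input-queued switch," *IEEE Trans. Commun.*, 1999.

[3] A. Mekkittikul and N. McKeown, "A practical scheduling algorithm to achieve 100% throughput in input-queued switches," *IEEE INFOCOM*, 1998.

[4] G. R. Gupta, S. Sanghavi, and N. B. Shroff, "Node weighted scheduling," *ACM SIGMETRICS*, 2009.

[5] S.-T. Chuang, S. Iyer, and N. McKeown, "Practical algorithms for performance guarantees in buffered crossbars," *IEEE INFOCOM*, 2005.

[6] J. Turner, "Strong performance guarantees for asynchronous crossbar schedulers," *IEEE INFOCOM*, 2006.

[7] P. Giaccone, E. Leonardi, and D. Shah, "On the maximal throughput of networks with finite buffers and its application to buffered crossbars," *IEEE INFOCOM*, 2005.

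[8] C.-S. Chang, Y.-H. Hsu, J. Cheng, and D.-S. Lee, "A dynamic frame sizing algorithm for CICQ switches with 100% throughput," *IEEE INFOCOM*, 2009.

[9] D. Shah, J. Shin, and P. Tetali, "Medium access using queues," *IEEE FOCS*, 2011.

[10] D. Freund, T. Lykouris, and W. Weng, "Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems," arXiv:2206.03324, 2022.

[11] B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki, "Maximum throughput of multiple access channels in adversarial environments," *Distributed Computing*, 2009; arXiv:1801.00194.

[12] Y. Gurevich and L. Harrington, "Trees, automata, and games," *ACM STOC*, 1982.

[13] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

[14] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979, ch. 2.

## Appendix

### A. Proof of Lemma 2

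Let $f_v\in\{0,1\}$ indicate whether port $v$ has fired. At the end of a slot, the occupancy of $CB_{ij}$ is
$$1-f_i+f_j\quad\text{if }(i,j)\in M\setminus S,\qquad\qquad 1+f_i-f_j\quad\text{if }(i,j)\in S\setminus M. \tag{3}$$
All other buffers hold one cell. These values are nonnegative, so no read is from an empty buffer.

An input writes to a crosspoint in $S\setminus M$ only when it fires, and that buffer then holds $1-f_j\le1$ cells. A buffer in $M\setminus S$ is full before the writing phase only if $f_i=0$ and $f_j=1$. In that case input $i$ sees the deviation and fires instead of writing there. So no write is to a full buffer.

Now consider a port that has not fired. If it is an input, it sees $1+f_j$ cells on a crosspoint in $M\setminus S$, and $1-f_j$ on one in $S\setminus M$. If it is an output, it sees $2-f_i$ and $1+f_i$ cells respectively, counting firings in the current slot. So it sees a deviation exactly when a neighbor in $M\triangle S$ has fired.

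Firing therefore spreads by at least one crosspoint per slot, and only from starters. A component has at most $2N$ ports. After $2N$ slots, all ports have fired in each component with a starter, and none has fired in any other component. By (3), every buffer again holds one cell. ∎

### B. Proof of Lemma 4

Consider the estimate of output $j$ in round $p+1\le n$. For a crosspoint $e=(i,j)$, let $s\le p$ be the last round in which $e$ was active. It exists by (F4). The record satisfies $w_e(s)-\delta<r_{ij}\le w_e(s)$. We bound $|w_e(p)-w_e(s)|$, which is zero if $s=p$.

*Case 1: $s<p$ and $e\notin M_p$.* By (F1) and (F2), $e$ is not used in rounds $s+1,\dots,p$. So (1) gives $w_e(p)\ge w_e(s)-T$. By (F4), $e$ has not grown in round $p$, so $w_e(p)<w_e(s)+\delta$. The difference is at most $\delta$.

*Case 2: $s<p$ and $e\in M_p$.* By (F2) and (F3), no link at input $i$ is active in rounds $s+1,\dots,p$. Let $f\ne e$ be a link at input $i$, last active in round $s_f\le s$. Since $f\notin M_p$, it is not used in rounds $s_f+1,\dots,p$. By (1),
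$$w_f(p)\ge w_f(s)-T-\sigma_f,\qquad w_f(s)\ge a_f-T-\sigma_f .$$
Also $w_f(p)<a_f+\delta_f$, since $f$ has not grown in round $p$. Hence
$$|w_f(p)-w_f(s)|\le\delta_f+T+\sigma_f .$$
The weights at input $i$ sum to $H$. Summing over its $N-1$ other crosspoints and its idle link gives
$$|w_e(p)-w_e(s)|\le(N-1)\delta+\Delta+NT+\sigma\le3\Delta .$$

At most one crosspoint of column $j$ belongs to $M_p$. So the sum of the records differs from the column's total weight in round $p$ by at most $N\delta+N\delta+3\Delta=5\Delta$. During round $p$, that total changes by at most $T+\sigma\le\Delta$. ∎

### C. Proof of Lemma 6

Rounds $n_0$ and $n_0+1$ contribute at most $2T$. In the later rounds, $x$ is outside the schedule by Lemma 5(b), so it is used only when it is active. It remains to count the rounds among $n_0+1,\dots,n$ in which $x$ is active.

In these rounds $x$ is bad, so its label never increases. The label decreases exactly when $x$ lies in a meeting block together with a good link of smaller label. This happens in at most $m-1$ rounds. The remaining rounds form at most $m$ intervals. Fix one such interval, and let $\ell$ be the number of its rounds in which $x$ is active.

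*The blocks containing $x$, and their pivots, do not change during the interval.* By Property 1(b), only a meeting block $D$ that contains $x$ could change them. Since the label of $x$ does not decrease, all links of $D$ with smaller labels are bad. These links and $x$ keep their labels, and the other links of $D$ still have larger ones. The pivot of a block containing $x$ has a label no larger than that of $x$. The claim follows by induction down from $D$.

Let $F$ be the set of links that are owned by inputs and whose home is a non-leaf block containing $x$. A block and its pivot determine its children, so $F$ is fixed during the interval. No link of $F$ is in the schedule. Every block that contains a link of $F$ also contains $x$. By (F1), each link of $F$ is therefore used at most $\ell T$ times during the interval.

In each of the $\ell$ rounds, the meeting block that contains $x$ has a bad pivot, since a good pivot would make the label of $x$ decrease. So that block was called because some link of $F$ had grown.

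Suppose $e\in F$ has grown in rounds $n_1<\dots<n_g$ of the interval. It is active in each of them. For $2\le q\le g$, its reference value in round $n_q$ is thus $w_e(s)$ for some $s$ with $n_{q-1}\le s<n_q$. By (1) and $\delta_e-\sigma_e\ge\delta$,
$$w_e(n_q)\ \ge\ w_e(s)+\delta_e\ \ge\ w_e(n_{q-1})+\delta-\sum_{k=n_{q-1}}^{n_q-1}u_e(k).$$
Summing over $q$, and using that the weights lie in $[0,H]$, gives $(g-1)\delta\le H+\ell T$. Now sum over $e\in F$. Since $H/\delta=21N^2$ and $\delta\ge2mT$,
$$\ell\ \le\ m\Big(1+21N^2+\frac{\ell T}{\delta}\Big)\ \le\ m(1+21N^2)+\frac{\ell}{2}.$$
Hence $\ell\le2m(1+21N^2)$.

Adding up the first two rounds, the rounds in which the label decreases, and the at most $m$ intervals, we obtain
$$\sum_{k=n_0}^nu_x(k)\ \le\ T\big(2+(m-1)+2m^2(1+21N^2)\big)\ \le\ 171N^6T,$$
where the last step uses $m\le2N^2$ and $N\ge2$. ∎
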